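\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Uo}{U_{\mathrm{out}}}
\newcommand{\Um}{U_{\mathrm{mid}}}
\newcommand{\Ui}{U_{\mathrm{in}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Basin hopping on funnels: sharp complexity from channel coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

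\begin{abstract}
Basin hopping is designed for funnels: landscapes on which a random hop, followed by local minimization, tends to improve the current local minimizer. We determine the oracle complexity of global optimization under this hypothesis, up to a constant factor. Suppose that the local minimizers lie within $\sqrt s$ hop lengths of the origin of $\RR^d$, and that a Gaussian hop improves each non-global one with probability at least $p$. Then $\Theta(\max\{M/K,\sqrt M\})$ local minimizations are necessary and sufficient in $K$ parallel rounds. Here $M$ is the size of the largest code of length $d$ for the Gaussian channel with signal-to-noise ratio $s$ and decoding probability $p$. The optimal cost is therefore $(1+s)^{d/4+O(\sqrt d)}$, even if $99\%$ of the hops succeed. The lower bound holds for smooth functions and for an oracle returning whole gradient flow trajectories. It implies that the sample size in the guarantee for Proximal Basin Hopping must be at least $M/\mathrm{poly}(d)$.
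\end{abstract}

\section{Introduction}
Many non-convex problems in chemistry, engineering and learning come with a good local solver, and the difficulty is to decide where to start it. We consider
\begin{equation}\label{eq:problem}
\text{Find } x_\ast\in\argmin_{x\in\RR^d}f(x),
\end{equation}
given a map $T_f$ that sends almost every point to a local minimizer. Basin hopping \cite{wales} perturbs the current minimizer and applies $T_f$. Proximal Basin Hopping (PBH), due to Lauga, Molinari and Vaiter \cite{pbh}, applies $T_f$ to $N$ Gaussian perturbations and takes a weighted average of the results. Their Theorem 4 gives convergence with high probability for a sufficiently large, unquantified $N$. Its authors suggest several possible improvements: keeping the best sample, changing the perturbation law or the metric, and adapting $N$.

We ask how far any such improvement can go. A narrow well hidden in an uninformative landscape would defeat every method, but basin hopping is not meant for such functions. Its premise is that each non-global local minimizer has a better basin nearby \cite[Assumption 7]{pbh}. We grant a much stronger premise: \textit{a single Gaussian hop reaches a better basin with probability at least $p$.}

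\paragraph{Contributions.}
Let the hop have law $\mathcal N(0,\sigma^2\Id)$, let the local minimizers lie in a ball of radius $R$, and set $s=R^2/(d\sigma^2)$. With $\Phi$ the standard normal distribution function, define
\begin{equation}\label{eq:M}
\sC=\frac12\log(1+s),\qquad \sV=\frac{s(s+2)}{2(1+s)^2},\qquad
M_d=\sqrt d\,\exp\!\left(d\,\sC-\sqrt{d\,\sV}\,\Phi^{-1}(p)\right).
\end{equation}
The numbers $\sC$ and $\sV$ are the capacity and dispersion of the Gaussian channel. Up to a constant factor, $M_d$ is the maximal size of a code of length $d$ with error probability $1-p$ \cite{ppv,tt}. We prove that, for fixed $s$ and $p$, \textbf{the minimax number of local minimizations is}
\[
\Theta\big(\sqrt{M_d}\big)=\Theta\!\left(d^{1/4}\,(1+s)^{d/4}\,e^{-\frac12\sqrt{d\,\sV}\,\Phi^{-1}(p)}\right).
\]
The main step turns a channel code into a smooth function whose gradient flow first decodes the hop and then carries it to the next codeword of a secret list. Lower bounds for local search \cite{aldous,zhang} or for stationary points \cite{bm} do not apply here, since one call to $T_f$ solves those problems. Earlier work and the ideas we borrow are discussed in App.~\ref{app:related}.

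\paragraph{Summary of theoretical results.}
\begin{enumerate}
\item Lower bound: an algorithm making $Q$ calls in $K$ rounds has worst-case success probability $O(QK/M_d)$, already on functions with Hessian $O(d^2)$ (Theorem~\ref{th:lower}).
\item Dimension-free regularity: at an arbitrarily small loss in the exponent, the Hessian can be bounded independently of $d$, and hops can succeed with probability $1-e^{-cd}$ (Theorem~\ref{th:free}).
\item Matching algorithm: $N$ random starts followed by $K-1$ reweighted hops fail with probability $O(M_d/(NK))$. This requires neither smoothness nor a bound on the number of minimizers (Theorem~\ref{th:upper}).
\item PBH: with the schedule analyzed in \cite{pbh}, the initial sample size must be at least $M_d/\mathrm{poly}(d)$, essentially the square of the optimal total budget (Theorem~\ref{th:pbh}).
\end{enumerate}

\section{Structural assumptions on $f$ and the oracle}
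We rescale so that $\sigma^2=1/d$. A hop from $x$ then has law $P_x:=\mathcal N(x,\Id/d)$ and length close to $1$, and $R=\sqrt s$. The parameters $s>0$ and $p\in(0,1)$ are fixed. Unless stated otherwise, constants and the meaning of ``$d$ large'' depend only on them. Balls $\BB(x,r)$ are closed.

\begin{assumption}\label{ass:basic}
The function $f:\RR^d\to\RR$ is continuous, has a unique global minimizer $x_\ast$, and all its local minimizers lie in $\BB(0,\sqrt s)$. The map $T_f$ is measurable, and $T_f(y)$ is a local minimizer for almost every $y$.
\end{assumption}

\begin{assumption}\label{ass:funnel}
Every local minimizer $x\neq x_\ast$ satisfies $P_x\{y: f(T_f(y))<f(x)\}\geq p$.
\end{assumption}

We call such a pair $(f,T_f)$ an \textit{$(s,p)$-funnel}. The upper bound uses nothing more. Our hard instances also satisfy the following condition.

\begin{assumption}[$(L,\mu)$-regularity]\label{ass:regular}
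The function $f$ is $C^\infty$, grows at least linearly at infinity, and satisfies $\|\nabla^2f\|\leq L$ on $\RR^d$. It has finitely many critical points, all nondegenerate. At each local minimizer, $\Id\preceq\nabla^2f\preceq4\,\Id$. Each local minimizer $x\neq x_\ast$ has $f(x)>f(x_\ast)+\mu$. Finally, $T_f(y)$ is the limit of the gradient flow started at $y$.
\end{assumption}

Regular functions satisfy all of Assumptions 1--7 of \cite{pbh} (App.~\ref{app:ass}).

An algorithm may be randomized and has unlimited computing power. It makes at most $Q\geq1$ calls in at most $K\geq1$ rounds, and the calls of a round may depend on all answers from earlier rounds. A \textit{weak call} at $y$ returns $T_f(y)$ and $f(T_f(y))$. A \textit{strong call} returns the gradient flow trajectory from $y$, its limit, and the value and all derivatives of $f$ at each of these points. Strong calls thus include ordinary derivative evaluations and inexact solvers that stop the flow early. Our lower bounds allow strong calls, while our algorithm needs only weak ones.

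\section{Proposed construction and matching method}\label{sec:main}
We build the hard instances in two stages: a code, and then a family of functions. Proofs are deferred to App.~\ref{app:alg}, \ref{app:prelim} and \ref{app:proofs}.

\subsection{From codes to funnels.}
An \textit{$(n,m,r)$-code} consists of $m\geq2$ points $z_i=(a_i,b_i)\in\RR^{\lfloor n/2\rfloor}\times\RR^{\lceil n/2\rceil}$ of norm $\sqrt s$ with two properties.
\begin{itemize}
\item \textit{Separation:} $\|a_i-a_j\|\geq16r$ and $\|b_i-b_j\|\geq16r$ for $i\neq j$.
\item \textit{General position:} every nonempty set $S$ of at most $n$ codewords is linearly independent, and the projection $o_S$ of $0$ onto its affine hull satisfies $\langle o_S,z_j\rangle\neq\|o_S\|^2$ for $z_j\notin S$.
\end{itemize}
For a margin $\theta\in(0,1/2]$, the Voronoi cones and the decoding regions are
\[
\mathcal K_i=\{v\in\RR^n:\langle v,z_i-z_j\rangle\geq0\ \text{for all }j\},\qquad D_i=\theta z_i+\mathcal K_i .
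\]
The \textit{decoding probability} is $\min_i\PP(z_i+G/\sqrt d\in D_i)$, where $G$ is standard normal in $\RR^n$.

\begin{lemma}\label{lm:code}
There is $r=r(s)\in(0,1/2]$ with the following properties.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for $d$ large, there is a $(d-1,m,r)$-code with $m\geq cM_d$ whose decoding probability with margin $1/d$ is at least $p+2/\sqrt d$.
\item[(b)] For each $\varepsilon\in(0,\sC)$ there are $\beta\in(0,1/4]$ and $c>0$ such that, for $d$ large depending on $s$ and $\varepsilon$, there is a $(d-\lceil\beta d\rceil,m,r)$-code with $m\geq e^{(\sC-\varepsilon)d}$ whose decoding probability with margin $\beta$ is at least $1-e^{-cd}$.
\end{enumerate}
\end{lemma}

We fix this $r$ from now on. The code is known to the algorithm. The secret is a bijection $\rho:\{1,\dots,m\}\to\{0,\dots,m-1\}$, called the \textit{rank}. Let $\pi(i)$ be the label of rank $\rho(i)-1$ modulo $m$. A \textit{list query} at $i$ returns $\rho(i)$, $\pi(i)$ and $\pi^{-1}(i)$. We write points of $\RR^d$ as $(z,t)\in\RR^n\times\RR^{d-n}$.

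\begin{proposition}\label{prop:family}
Take an $(n,m,r)$-code with $n<d$, a margin $\theta\in(0,1/2]$, and $\tau\in(0,r/20]$. There are functions $f_\rho:\RR^d\to\RR$, one for each $\rho$, with the following properties.
\begin{enumerate}
\item[(i)] $f_\rho$ is $(L,r^2/8)$-regular with $L=c(s)(\theta^{-1}+\tau^{-2})$. Its local minimizers are the points $(z_i,0)$. Their values are negative and strictly increasing in $\rho(i)$, and each attracts the ball of radius $\tau$ around it. All other critical values are positive.
\item[(ii)] If $z\in D_i$, $\|z-z_i\|\leq2$ and $\|t\|\geq40\tau/r$, then $T_{f_\rho}(z,t)=(z_{\pi(i)},0)$.
\item[(iii)] A strong call to $f_\rho$ at any point can be answered with at most three successive list queries.
\end{enumerate}
\end{proposition}

The minimizers lie in the thin slab $\|t\|\leq5\tau$, and a hop almost always leaves it. Outside the slab, the flow removes the noise and returns $z$ to the vicinity of $z_i$. Inside, a moving well carries it along
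\[
(a_i,b_i)\longrightarrow(a_{\pi(i)},b_i)\longrightarrow(a_{\pi(i)},b_{\pi(i)}).
\]
During each leg, one block of the center stays fixed and identifies the well. This prevents any trajectory from collecting information about many wells.

\subsection{Lower bounds.}
It remains to bound the cost of finding the end of a random list.

\begin{lemma}\label{lm:list}
Let $\rho$ be uniform. An algorithm making at most $Q'<m/3$ list queries in $K'$ rounds outputs the label of rank $0$ with probability at most $(Q'+1)(2K'+1)/(m-3Q')$.
\end{lemma}

\begin{theorem}{\textbf{Lower bound on funnels.}}\label{th:lower}
There are $c_0,\mu>0$ such that, for $d$ large, there is a finite family $\mathcal F_d$ of $(c_0d^2,\mu)$-regular $(s,p)$-funnels, all with the same local minimizers, with the following property. For every algorithm making at most $Q$ strong calls in $K$ rounds, there is $f\in\mathcal F_d$ on which its output $\widehat x$ satisfies
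\[
\PP\big(\|\widehat x-x_\ast\|\leq r\big)\leq c_0\,\frac{QK}{M_d}.
\]
\end{theorem}

The growth of the Hessian is needed only for the lower-order terms in the exponent.

\begin{theorem}{\textbf{Lower bound with dimension-free regularity.}}\label{th:free}
Let $\varepsilon\in(0,\sC)$. There are $L,\mu,c,d_0>0$, depending only on $s$ and $\varepsilon$, such that the following holds for $d\geq d_0$. For every algorithm making at most $Q$ strong calls in $K$ rounds, there is an $(L,\mu)$-regular $(s,1-e^{-cd})$-funnel on which
\[
\PP\big(\|\widehat x-x_\ast\|\leq r\big)\leq56\,QK\,e^{-(\sC-\varepsilon)d}.
\]
\end{theorem}

\subsection{Basin hopping with a warm start and reweighted hops.}
Let $\nu=\mathcal N(0,(1+s)\Id/d)$, and let $\ell_x=\log(\mathrm dP_x/\mathrm d\nu)$, an explicit quadratic function. With $A$ the constant of Lemma~\ref{lm:llr} (App.~\ref{app:alg}), define the threshold and the spherical shells
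\begin{equation}\label{eq:shell}
\Lambda=d\,\sC-\sqrt{d\,\sV}\,\Phi^{-1}(p)+A,\qquad
S_j(x)=\{y:\Lambda-j-1<\ell_x(y)\leq\Lambda-j\},\quad j=0,1,\dots
\end{equation}

\begin{algorithm}[H]
\caption{Warm-started basin hopping with reweighted hops}\label{alg:main}
\begin{algorithmic}[1]
\Require integers $N,K\geq1$
\State Draw $y_1,\dots,y_N\sim\nu$ independently, and let $x_1$ be a point of lowest value among the $T_f(y_i)$
\For{$k=1,\dots,K-1$}
\State Draw $j\geq0$ with probability $2^{-j-1}$
\State Draw $Y$ from $P_{x_k}$ conditioned on $S_j(x_k)$ (from $P_{x_k}$ if this shell is null)
\State $x_{k+1}\gets T_f(Y)$ if $f(T_f(Y))<f(x_k)$, and $x_{k+1}\gets x_k$ otherwise
\EndFor
\State \Return $x_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}{\textbf{Matching upper bound.}}\label{th:upper}
There is $c_1>0$ such that, for $d$ large and on every $(s,p)$-funnel, Algorithm~\ref{alg:main} satisfies
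\[
\PP(x_K\neq x_\ast)\leq c_1\frac{M_d}{NK}.
\]
With ordinary hops $Y\sim P_{x_k}$, the same holds with $\sqrt d\,M_d$ in place of $M_d$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
For $d$ large and every $K\geq1$, the least number of calls needed to find $x_\ast$ with probability $2/3$ on every $(s,p)$-funnel, in at most $K$ rounds, is
\[
\Theta\!\left(\max\left\{M_d/K,\ \sqrt{M_d}\right\}\right).
\]
This holds for weak calls on all funnels, and for weak or strong calls on the $(c_0d^2,\mu)$-regular ones.
\end{corollary}

For example, if the minimizers lie within $\sqrt3$ hop lengths of the origin, the optimal cost is $2^{d/2+O(\sqrt d)}$. Raising $p$ from $0.01$ to $0.99$ changes only the $O(\sqrt d)$ term.

\section{Consequences for proximal basin hopping}\label{sec:pbh}
Theorem~\ref{th:lower} applies to every aggregation rule, perturbation law, metric and choice of sample sizes. With $N$ samples in each of $K$ iterations, all the variants suggested in \cite{pbh} need $NK^2=\Omega(M_d)$. Algorithm~\ref{alg:main} attains this trade-off when its warm start is spread over half of the iterations.

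The version analyzed in \cite[Algorithm 2]{pbh} needs more. Its iteration $k$ draws $N_k=C^kN_0$ points from $\mathcal N(x_k,\delta_k\gamma_k\Id)$ and applies $T_f$ to each. It then applies $T_f$ to a convex combination of the results, and accepts the outcome if $f$ does not increase. The parameters obey $\delta_{k+1}=\delta_k/\eta_2$ and $\gamma_{k+1}\in\{\gamma_k,\eta_1\gamma_k\}$, where $1<\eta_1<\eta_2$. The variance therefore decays geometrically, and only $O(\log d)$ iterations are useful.

\begin{theorem}{\textbf{Sample size of PBH.}}\label{th:pbh}
Fix $1<\eta_1<\eta_2$, $C\geq1$ and $q>0$. There are $q',d_0>0$ such that the following holds for $d\geq d_0$. Let $N_0\geq1$ and $\delta_0\gamma_0\leq d^{q}$, and let $x_0$ be any of the common local minimizers of $\mathcal F_d$. Then there is $f\in\mathcal F_d$ on which the iterates of PBH satisfy
\[
\PP(x_k\to x_\ast)\leq d^{q'}N_0/M_d .
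\]
\end{theorem}

For these parameters, ``sufficiently large'' in \cite[Theorem 4]{pbh} must therefore mean $N\geq(1+s)^{d/2-O(\sqrt d)}$, even on regular funnels. Moreover, \cite[Theorem 3]{pbh} asserts convergence for $C>1$ with no condition on $N_0$, and taking $N_0=1$ above shows that it does not hold as stated. Its proof uses the law of large numbers at fixed $(\delta,\gamma)$, whereas $\delta_k\gamma_k\to0$ along the iterations.

\section{Conclusion and limitations}
\paragraph{Conclusion.}
A high probability of improvement does not make a landscape easy. The worst-case cost is governed by the number of minimizers that remain distinguishable after one hop, and is of the order of its square root.

\paragraph{Limitations.}
The results are worst-case and do not contradict the experiments of \cite{pbh}. Those experiments also use an adaptive rule for $\delta$, which is covered by Theorem~\ref{th:lower} but not by Theorem~\ref{th:pbh}. We keep $s$ and $p$ fixed as $d$ grows, and Algorithm~\ref{alg:main} uses both. The solver given at unit cost in the lower bounds is the gradient flow; a solver such as L-BFGS is charged one call per evaluation. We do not know whether the extra factor $\sqrt d$ for ordinary hops is necessary.

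\begin{thebibliography}{99}\small
\bibitem{aaronson} S. Aaronson. Lower bounds for local search by quantum arguments. \textit{SIAM J. Comput.}, 2006.
\bibitem{aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \textit{Ann. Probab.}, 1983.
\bibitem{bl} S. Br\^anzei and J. Li. The query complexity of local search and Brouwer in rounds. \textit{COLT}, 2022.
\bibitem{bpp} S. Br\^anzei, I. Panageas and D. Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266, 2026.
\bibitem{bm} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \textit{COLT}, 2020.
\bibitem{bw} D. Bulger and G. Wood. Hesitant adaptive search for global optimisation. \textit{Math. Program.}, 1998.
\bibitem{hy} J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. \textit{Artif. Intell.}, 2001.
\bibitem{hpv} M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \textit{J. Complexity}, 1989.
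\bibitem{hz} C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.
\bibitem{hub} P. Hub\'a\v cek and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. \textit{SODA}, 2017.
\bibitem{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \textit{Israel J. Math.}, 1986.
\bibitem{pbh} G. Lauga, C. Molinari and S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364, 2026.
\bibitem{leary} R. Leary. Global optimization on funneling landscapes. \textit{J. Global Optim.}, 2000.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. \textit{IEEE Trans. Inf. Theory}, 2010.
\bibitem{rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \textit{FOCS}, 2016.
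\bibitem{shannon} C. Shannon. Probability of error for optimal codes in a Gaussian channel. \textit{Bell Syst. Tech. J.}, 1959.
\bibitem{tt} V. Tan and M. Tomamichel. The third-order term in the normal approximation for the AWGN channel. \textit{IEEE Trans. Inf. Theory}, 2015.
\bibitem{wales} D. Wales and J. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. \textit{J. Phys. Chem. A}, 1997.
\bibitem{zs} Z. Zabinsky and R. Smith. Pure adaptive search in global optimization. \textit{Math. Program.}, 1992.
\bibitem{zhang} S. Zhang. Tight bounds for randomized and quantum local search. \textit{SIAM J. Comput.}, 2009.
\bibitem{zhou} H. Zhou, A. Han, A. Takeda and M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.
\end{thebibliography}

\appendix
\section{Related works}\label{app:related}
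\paragraph{Funnels and random search.}
Monotonic basin hopping was proposed for funneling landscapes in \cite{leary}. Pure and hesitant adaptive search \cite{zs,bw} are analyzed through the measure of the improving set, which is also our potential. They assume that an improving step is distributed as a fixed measure conditioned on that set, and this can yield bounds linear in $d$. Assumption~\ref{ass:funnel} keeps the probability of improvement and drops the hypothesis on its distribution. Theorem~\ref{th:lower} shows that the cost then becomes exponential. Non-convergence caused by shrinking steps is studied for direct search in \cite{hz}.

\paragraph{Query complexity of local search.}
The warm start and its square-root gain are due to Aldous \cite{aldous}. His lower bound on the hypercube was sharpened in \cite{aaronson,zhang}, and rounds are studied in \cite{bl,bpp}. Continuous analogues concern stationary points \cite{bm,zhou}. In all these works the oracle is local, and the hard task is to finish one descent. Here a complete descent costs one call, and most hops may be improving.

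\paragraph{Embedding paths in continuous problems.}
Hiding a path in a continuous map goes back to \cite{hpv}. Rubinstein \cite{rub} uses error-correcting codes and moves one block of coordinates at a time. Hub\'a\v cek and Yogev \cite{hub} embed lists with ranks in continuous local search, and Lemma~\ref{lm:list} is a standard type of argument for such lists. Proposition~\ref{prop:family} adds two features to these ideas: entire trajectories reveal only three list entries, and basins capture the decoding regions of a code of optimal size.

\paragraph{Channel coding and other tools.}
The formula \eqref{eq:M} for the optimal code size is due to \cite{ppv} (converse) and \cite{tt} (achievability). Lemma~\ref{lm:code} uses Shannon's random spherical codes \cite{shannon}, as does \cite{tt}. We include its proof because we need a margin, separated blocks and a bound for every codeword. The change of measure and the slicing of the likelihood ratio in App.~\ref{app:alg} come from \cite{ppv}, and we combine them with additive drift \cite{hy}. The smoothing in Lemma~\ref{lm:W} is of Lasry--Lions type \cite{ll}.

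\section{Details about the algorithm}\label{app:alg}
From now on $\xi=\Phi^{-1}(p)$. We use the Berry--Esseen theorem: the distribution function of a standardized sum of $d$ i.i.d.\ copies of $X$ differs from $\Phi$ by at most $\EE|X-\EE X|^3/(\mathrm{Var}(X)^{3/2}\sqrt d)$.

\begin{lemma}\label{lm:llr}
There are $A,B>0$ such that, for $d$ large, all $x\in\BB(0,\sqrt s)$ and all $j\geq0$,
\[
P_x(S_j(x))\leq B/\sqrt d,\qquad P_x\{\ell_x>\Lambda\}\leq p-B/\sqrt d .
\]
\end{lemma}
\begin{proof}
We have $\ell_x(y)=d\,\sC-\frac d2\|y-x\|^2+\frac{d}{2(1+s)}\|y\|^2$. Let $s'=\|x\|^2\leq s$. By rotation invariance, the law of $\ell_x$ under $P_x$ is that of
\[
d\,\sC+\sum_{i=1}^d\frac{s'+2\sqrt{s'}g_i-sg_i^2}{2(1+s)},
\]
with $g_i$ independent standard normals. Its mean is $e_x=d\,\sC-\frac{d(s-s')}{2(1+s)}$. Its variance is $d\,v(s')^2$, where $v(s')^2=\frac{2s'+s^2}{2(1+s)^2}$. On $[0,s]$, the function $v$ is positive, increasing and Lipschitz, with $v(s)^2=\sV$, and the third absolute moments of the summands are bounded. The Berry--Esseen error is thus at most $B_0/\sqrt d$ uniformly in $x$. This gives the first claim, with $B$ independent of $A$.

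Since $v$ is Lipschitz, for $d$ large we have
\[
e_x-\Lambda=\sqrt d\,v(s)\xi-\frac{d(s-s')}{2(1+s)}-A\leq\sqrt d\,v(s')\xi-A .
\]
Hence $P_x\{\ell_x>\Lambda\}\leq\Phi(\xi-A/\sqrt{d\,\sV})+B_0/\sqrt d$. Choosing $A$ with $A\,\Phi'(\xi)/\sqrt{\sV}>B+B_0$ proves the second claim for $d$ large.
\end{proof}

\paragraph{Proof of Theorem \ref{th:upper}.}
\begin{proof}
Let $F=f\circ T_f$ and $\mathcal E(x)=\nu\{F<f(x)\}$. All proposals have densities, so the iterates are almost surely local minimizers. The quantity $\EE\,\mathcal E(x_1)$ is the probability that one more sample from $\nu$ is strictly better than the first $N$. By symmetry, $\EE\,\mathcal E(x_1)\leq1/(N+1)$.

Condition on $x_k=x\neq x_\ast$. Set $I=\{F<f(x)\}$, $I_j=I\cap S_j(x)$ and $p_j=P_x(I_j)$. The shells partition $\{\ell_x\leq\Lambda\}$, so Assumption~\ref{ass:funnel} and Lemma~\ref{lm:llr} give $\sum_jp_j\geq B/\sqrt d$. On $S_j(x)$ we have $\mathrm d\nu\geq e^{j-\Lambda}\mathrm dP_x$. Thus, when $Y\in I_j$,
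\[
\mathcal E(x)-\mathcal E(x_{k+1})=\nu\{F(Y)\leq F<f(x)\}\geq e^{j-\Lambda}P_x\{y\in I_j:F(y)\geq F(Y)\}.
\]
By symmetry again, the set $\{(y,y')\in I_j^2:F(y)\geq F(y')\}$ has $P_x\otimes P_x$-measure at least $p_j^2/2$. On a non-null shell $S_j(x)$, the law of $Y$ has density at least $2^{-j-1}\sqrt d/B$ with respect to $P_x$. The expected decrease of $\mathcal E$ is therefore at least
\[
\frac{\sqrt d\,e^{-\Lambda}}{4B}\sum_{j\geq0}\Big(\frac e2\Big)^jp_j^2
\geq\frac{\sqrt d\,e^{-\Lambda}}{4B}\Big(1-\frac2e\Big)\Big(\sum_jp_j\Big)^2
\geq\frac{B(1-2/e)e^{-A}}{4M_d}=:\frac c{M_d}.
\]
We used the Cauchy--Schwarz inequality and $e^{\Lambda}=e^AM_d/\sqrt d$. The potential is nonnegative and never increases, and $x_\ast$ is absorbing. Running one extra step for the analysis, we obtain
\[
\frac1{N+1}\geq\frac c{M_d}\sum_{k=1}^K\PP(x_k\neq x_\ast)\geq\frac{cK}{M_d}\,\PP(x_K\neq x_\ast).
\]
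For ordinary hops the density is $1$. The expected decrease is then at least $\frac12e^{-\Lambda}\sum_je^jp_j^2\geq(1-1/e)B^2e^{-A}/(2\sqrt d\,M_d)$, and we conclude in the same way.
\end{proof}

\section{Preliminary results and discussion of the assumptions}\label{app:prelim}
\subsection{Regular functions}\label{app:ass}
For a smooth coercive function with finitely many critical points, every gradient flow trajectory converges to one of them. The limit map is measurable, as a pointwise limit of continuous maps. If the critical points are nondegenerate, the basins of the local minimizers are open. By the stable manifold theorem, the points attracted to the other critical points form a null set.

Assumptions 1, 3, 4, 5 and 7 of \cite{pbh} follow, because there are finitely many local minimizers and $T_f$ is constant on each open basin. Their Assumption 2 is the gap $\mu$. Their Assumption 6 (polynomial growth) holds with exponents $1$ and $2$, since the Hessian is bounded.

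\subsection{Codes}
\paragraph{Proof of Lemma \ref{lm:code}.}
\begin{proof}
Let $d/2\leq n<d$ and $2\leq m\leq e^{(\sC+1)d}$. Draw $2m$ independent uniform points on the sphere of radius $\sqrt s$ in $\RR^n$. General position holds almost surely.

\textit{Separation.} A block of $l\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ coordinates of a uniform unit vector has density at most $\Gamma(\frac n2)/(\pi^{l/2}\Gamma(\frac{n-l}2))$. The probability that the corresponding blocks of two given points are within $16r<\sqrt s$ is therefore at most
\[
\frac{\Gamma(n/2)}{\Gamma((n-l)/2)\,\Gamma(l/2+1)}\Big(\frac{16r}{\sqrt s}\Big)^l\leq2^d\Big(\frac{16r}{\sqrt s}\Big)^{d/5}
\]
for $d$ large, by Stirling's formula. For $r=r(s)$ small enough, a union bound over pairs gives separation with probability at least $3/4$.

\textit{Decoding.} We have $z_i+G/\sqrt d\in D_i$ exactly when $y=(1-\theta)z_i+G/\sqrt d$ lies in $\mathcal K_i$. This means that no other point makes a smaller angle with $y$ than $z_i$ does. Let $\Theta$ be the angle between $y$ and $z_i$. Given the points, $J=\cot\Theta$ has the law of
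\[
\big((1-\theta)\sqrt{sd}+g\big)/\chi,
\]
where $g$ is standard normal and $\chi^2$ is an independent chi-square variable with $n-1$ degrees of freedom. The density of $J$ is at most $\EE\chi/\sqrt{2\pi}\leq\sqrt{(n-1)/(2\pi)}$. For $J>0$, a cap of angle $\Theta$ has normalized area
\[
\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\int_0^\Theta\sin^{n-2}w\,\mathrm dw
\leq\sqrt{\frac{n-1}{2\pi}}\,\frac{\sin^{n-1}\Theta}{(n-1)\cos\Theta}
=\frac{(1+J^2)^{1-n/2}}{J\sqrt{2\pi(n-1)}} .
\]
Fix $\kappa>0$, and let $e_i$ be the probability of $\{J\geq\kappa,\ y\notin\mathcal K_i\}$ given the points. A union bound over the other points, together with $1/w\leq w/\kappa^2$ for $w\geq\kappa$, yields
\[
\EE e_i\leq\frac{2m}{2\pi\kappa^2}\int_\kappa^\infty w(1+w^2)^{1-n/2}\,\mathrm dw=\frac{m(1+\kappa^2)^{2-n/2}}{\pi\kappa^2(n-4)}=:\bar e .
\]
With probability at least $1/2$, the average of the $e_i$ is at most $2\bar e$, and then $m$ of the points have $e_i\leq4\bar e$. Deleting the others enlarges the cones and preserves separation and general position. Hence there is an $(n,m,r)$-code with decoding probability at least
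\begin{equation}\label{eq:decode}
\PP(J\geq\kappa)-\frac{2m(1+\kappa^2)^{2-n/2}}{\kappa^2(n-4)} .
\end{equation}

\textit{Case (a).} Take $n=d-1$, $\theta=1/d$ and
\[
\kappa=\sqrt s-\xi\sqrt{1+s/2}\,/\sqrt d-A'/d ,
\]
with $A'$ a constant to be chosen. Put $l=d-2$. Since $\chi\leq\sqrt l+(\chi^2-l)/(2\sqrt l)$,
\[
\PP(J\geq\kappa)\geq\PP\Big(\kappa\frac{\chi^2-l}{2\sqrt l}-g\leq(1-\theta)\sqrt{sd}-\kappa\sqrt l\Big).
\]
Writing $g$ as a normalized sum of $l$ standard normals, the variable on the left is a normalized sum of $l$ centered i.i.d.\ terms with bounded third absolute moments. Its variance is $1+\kappa^2/2=1+s/2+O(d^{-1/2})$. The threshold on the right equals $\xi\sqrt{1+s/2}+(A'+O(1))/\sqrt d$. Both error terms are uniform over $0\leq A'\leq\sqrt d$. By Berry--Esseen,
\[
\PP(J\geq\kappa)\geq\Phi\Big(\xi+\frac{A'/\sqrt{1+s/2}-O(1)}{\sqrt d}\Big)-O(d^{-1/2})\geq p+\frac3{\sqrt d}
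\]
for a large enough constant $A'$ and $d$ large. With $A'$ fixed, a Taylor expansion gives
\[
(n/2-2)\log(1+\kappa^2)=d\,\sC-\sqrt d\,\xi\,\frac{\sqrt{s(1+s/2)}}{1+s}+O(1)=d\,\sC-\sqrt{d\,\sV}\,\xi+O(1).
\]
The last term of \eqref{eq:decode} is thus $O(m/(\sqrt d\,M_d))$. It is at most $1/\sqrt d$ for $m=\lceil cM_d\rceil$ and $c$ small.

\textit{Case (b).} Take $n=d-\lceil\beta d\rceil$, $\theta=\beta$, $\kappa=(1-2\beta)\sqrt s$ and $m=\lceil e^{(\sC-\varepsilon)d}\rceil$. Choose $\beta\leq1/4$ so small that $\frac{1-\beta}2\log(1+\kappa^2)>\sC-\varepsilon/2$. The last term of \eqref{eq:decode} is then exponentially small. Moreover, $J\geq\kappa$ whenever $\chi\leq(1+\beta/2)\sqrt d$ and $g\geq-\beta\sqrt{sd}/2$. Each of these conditions fails with exponentially small probability.
\end{proof}

\subsection{A decoder without spurious minimizers}
\begin{lemma}\label{lm:W}
For every $(n,m,r)$-code and $\theta\in(0,1/2]$, there is a $C^\infty$ function $W:\RR^n\to[0,\infty)$ such that:
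\begin{enumerate}
\item[(W1)] $\|\nabla^2W\|\leq3/\theta$ and $\|\nabla W(z)-z\|\leq\sqrt s$ everywhere;
\item[(W2)] $W(z)=\frac12\|z-z_i\|^2$ on the convex set $D_i$, which contains $\BB(z_i,4r)$, and $W\geq r^2/2$ outside $\bigcup_i\BB(z_i,r)$;
\item[(W3)] $W$ has finitely many critical points, all nondegenerate, and its local minimizers are the codewords.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\|v\|\leq4r$ and $j\neq i$, separation gives
\[
\langle(1-\theta)z_i+v,z_i-z_j\rangle\geq\|z_i-z_j\|\big(\tfrac14\|z_i-z_j\|-4r\big)\geq0 .
\]
Hence $\BB(z_i,4r)\subset D_i$. Let $\mathcal P$ be the convex hull of the code, $\Pi$ the projection onto it, and $\vartheta=\theta/2$. Define
\[
W_0(z)=\min_{w\in\mathcal P}\Big\{\frac12\|z-w\|^2+\frac{1-\vartheta}2\big(s-\|w\|^2\big)\Big\}.
\]
The expression is strongly convex in $w$, with minimizer $\Pi(z/\vartheta)$. So $\nabla W_0(z)=z-\Pi(z/\vartheta)$, which is $(3/\theta)$-Lipschitz and within $\sqrt s$ of $z$. The normal cone of $\mathcal P$ at $z_i$ is $\mathcal K_i$, so $W_0=\frac12\|z-z_i\|^2$ on $\vartheta z_i+\mathcal K_i$. For a convex combination $w=\sum_j\lambda_jz_j$ we have $\|z-w\|^2+s-\|w\|^2=\sum_j\lambda_j\|z-z_j\|^2$. Consequently,
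\begin{equation}\label{eq:W0}
W_0(z)\geq\tfrac38\min_j\|z-z_j\|^2 .
\end{equation}

\textit{Critical points of $W_0$.} A point $z$ is critical if and only if $z\in\mathcal P$ and $\langle z,z_j\rangle\leq\|z\|^2$ for all $j$.

If $0$ is critical, it is interior to $\mathcal P$. Otherwise it would lie in a supporting hyperplane and be a convex combination of at most $n$ codewords, contradicting linear independence. So $\nabla^2W_0=(1-1/\vartheta)\Id$ near $0$.

Let $z\neq0$ be critical, and let $S$ be a minimal set of codewords whose convex hull contains $z$. Then $S$ is affinely independent and $z$ has positive coefficients on it. Criticality forces $S\subset\{\langle z,\cdot\rangle=\|z\|^2\}$. Thus $|S|\leq n$ and $z=o_S$, so there are finitely many critical points. General position gives $\langle z,z_j\rangle<\|z\|^2$ for $z_j\notin S$.

Let $w(y)$ be the projection of $y/\vartheta$ onto the affine hull of $S$, so that $w(z)=z$. By continuity, for $y$ near $z$ the point $w(y)$ lies in the convex hull of $S$, and $\langle y/\vartheta-w(y),z_j-w(y)\rangle<0$ for $z_j\notin S$. Hence $w(y)=\Pi(y/\vartheta)$. It follows that $W_0$ is quadratic near $z$. Its Hessian has the eigenvalue $1-1/\vartheta<0$ with multiplicity $|S|-1$, and all other eigenvalues equal $1$. Thus $W_0$ satisfies (W3).

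\textit{Smoothing.} Convolve $W_0$ with a smooth radial probability density supported in $\BB(0,\epsilon)$, and subtract half its second moment. Call the result $W$. It satisfies (W1), and $W\to W_0$ and $\nabla W\to\nabla W_0$ uniformly as $\epsilon\to0$.

For small $\epsilon$, we have $\nabla W=\nabla W_0$ on fixed neighborhoods of the critical points, because $\nabla W_0$ is affine there. Outside these neighborhoods, $\|\nabla W_0\|$ is bounded away from zero. So (W3) holds for small $\epsilon$.

Since $\vartheta z_i$ is interior to the convex cone $\mathcal K_i$, we have $D_i+\BB(0,\epsilon)\subset\vartheta z_i+\mathcal K_i$ for small $\epsilon$. This gives the identity in (W2). The lower bound in (W2) follows from that identity within distance $4r$ of the code, and from \eqref{eq:W0} beyond. Finally, $W$ is coercive by (W1) and vanishes at all its local minimizers, so $W\geq0$.
\end{proof}

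\subsection{Random lists}
\paragraph{Proof of Lemma \ref{lm:list}.}
\begin{proof}
We may assume that the algorithm is deterministic. Treat its output as one more query, made in round $K'+1$. A query at $i$ \textit{reveals} the labels $i$, $\pi(i)$ and $\pi^{-1}(i)$, together with their ranks. Call a query \textit{blind} if its label was not revealed in an earlier round. The \textit{distance} of a label is the distance from its rank to $0$ on the cycle $\mathbb Z/m\mathbb Z$.

Given the earlier rounds, $\rho$ is a uniform bijection from the unrevealed labels to the unrevealed ranks, of which there are at least $m-3Q'$. A blind query therefore has distance at most $K'$ with conditional probability at most $(2K'+1)/(m-3Q')$. The probability that this ever happens is at most the stated bound.

Suppose it never happens. A query reveals only labels whose distances differ from its own by at most $1$. By induction, all labels revealed in the first $j\leq K'$ rounds have distance at least $K'+1-j$. The output, whether blind or not, then has positive distance.
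\end{proof}

\section{Proofs of Sections \ref{sec:main} and \ref{sec:pbh}}\label{app:proofs}
\subsection{Proofs for the construction}
\paragraph{Definition of $f_\rho$.}
Fix smooth nondecreasing functions $\alpha,\varphi,\psi,\zeta$, depending only on $s$, such that:
\begin{itemize}
\item $\alpha=0$ on $(-\infty,1/4]$ and $\alpha=1$ on $[3/4,\infty)$;
\item $\varphi(w)=w$ for $w\leq2$, $\varphi'>0$ everywhere, and $\varphi(w)=4-e^{-w}$ for large $w$;
\item $\psi(w)=w$ for $w\leq r^2/8$, $\psi(w)\leq w$ everywhere, and $\psi$ equals a constant $\psi_\infty$ on $[r^2/2,\infty)$;
\item $\zeta(w)=0$ for $w\leq\sqrt s+2$, and $\zeta(w)=w^2$ for large $w$.
\end{itemize}
The \textit{well} $\omega(v)=\psi_\infty-\psi(\|v\|^2/2)$ is nonnegative and vanishes for $\|v\|\geq r$. For $z=(a,b)$, the confining term is $Z(z)=\zeta(\|a\|)+\zeta(\|b\|)$. Let $\lambda=r^2/32$, so that $\lambda\varphi\leq\psi\leq\varphi$ on $[0,\infty)$. Set $h_i=3$ if $\rho(i)=0$, and $h_i=2-\rho(i)/m$ otherwise. With $W$ from Lemma~\ref{lm:W}, define
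\[
\Uo=\varphi\circ W,\qquad \Um=\psi\circ W=\psi_\infty-\sum_i\omega(\cdot-z_i),\qquad \Ui=\lambda\,\varphi\circ W-\sum_ih_i\,\omega(\cdot-z_i).
\]
The second formula for $\Um$ follows from (W2). We have $\Ui\leq\Um\leq\Uo$. The moving centers are
\[
z_i(u)=\Big(a_i+\alpha(4-u)(a_{\pi(i)}-a_i),\ \ b_i+\alpha(3-u)(b_{\pi(i)}-b_i)\Big).
\]
Thus $z_i(u)=z_i$ for $u\geq4$ and $z_i(u)=z_{\pi(i)}$ for $u\leq2$. The second block equals $b_i$ for $u\geq3$, and the first equals $a_{\pi(i)}$ for $u\leq3$. The centers are therefore at least $16r$ apart for every $u$. Both blocks have norm at most $\sqrt s$, so $Z=0$ on $\BB(z_i(u),2)$. Finally, let
\[
U(z,u)=\begin{cases}
(1-\alpha(5-u))\,\Uo(z)+\alpha(5-u)\,\Um(z),&u\geq4,\\
\psi_\infty-\sum_i\omega(z-z_i(u)),&2\leq u\leq4,\\
(1-\alpha(2-u))\,\Um(z)+\alpha(2-u)\,\Ui(z),&0\leq u\leq2,
\end{cases}
\]
and
\begin{equation}\label{eq:f}
f_\rho(z,t)=U\big(z,\|t\|/\tau\big)+Z(z)+\tfrac12\|t\|^2 .
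\end{equation}
Since $\pi$ is a permutation, $U=\Um$ near both $u=2$ and $u=4$. Also, $U=\Ui$ for $u\leq1$. Hence $f_\rho$ is $C^\infty$. Below we write $f=f_\rho$ and $u=\|t\|/\tau$.

\paragraph{Proof of Proposition \ref{prop:family}.}
\begin{proof}
\textit{Step 1: growth and Hessian.} At each $(z,u)$ at most one well is nonzero. So $U$ is bounded, and $f$ grows quadratically. By (W1) and $W(0)\geq0$, we have $W(z)\geq\frac12\|z\|^2-\sqrt s\|z\|$, and hence $\|\nabla W\|^2\leq c(s)(1+W)$. Since $\varphi'$ and $\varphi''$ decay exponentially, $\varphi\circ W$ has gradient at most $c(s)$ and Hessian at most $c(s)/\theta$.

The first two derivatives of $z_i(u)$ are bounded by $c(s)$. Therefore $\|\nabla_z^2U\|\leq c(s)/\theta$, while $\partial_uU$, $\partial_u^2U$, $\nabla_z\partial_uU$ and $\nabla^2Z$ are bounded by $c(s)$. The function $U$ depends on $u$ only where $\|t\|\geq\tau$, and there $\|\nabla_tu\|=\tau^{-1}$ and $\|\nabla^2_tu\|\leq\tau^{-2}$. The chain rule gives $\|\nabla^2f\|\leq c(s)(\theta^{-1}+\tau^{-2})$.

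\textit{Step 2: no critical point has $t\neq0$.} The radial derivative of $f$ in $t$ is $\|t\|+\tau^{-1}\partial_uU$. For $u\geq4$ and for $u\leq2$, the ordering $\Ui\leq\Um\leq\Uo$ gives $\partial_uU\geq0$, so this derivative is positive.

Let $2\leq u\leq4$. Outside the balls $\BB(z_i(u),r)$, we have $\partial_uU=0$. Inside such a ball, $Z$ vanishes and $\partial_uU=-\langle\nabla_zf,z_i'(u)\rangle$. In both cases, $\nabla_zf=0$ implies that the radial derivative equals $\|t\|>0$.

\textit{Step 3: critical points with $t=0$.} Near $t=0$ we have $f=\Ui(z)+Z(z)+\frac12\|t\|^2$. If $v=z-z_i$ has norm at most $4r\leq2$, then
\[
\Ui+Z=\tfrac\lambda2\|v\|^2-h_i\,\omega(v).
\]
This function has a positive radial derivative for $v\neq0$. At $v=0$, its value is $-h_i\psi_\infty$ and its Hessian is $(\lambda+h_i)\Id$, with $1\leq\lambda+h_i\leq4$.

Outside the balls $\BB(z_i,r)$, we have $\Ui+Z=\lambda\varphi\circ W+Z>0$. If $\|z\|>\sqrt s$, then $\langle\nabla W,z\rangle>0$ by (W1) and $\langle\nabla Z,z\rangle\geq0$, so $z$ is not critical. If $\|z\|\leq\sqrt s$, then $Z$ vanishes near $z$. The critical points in this region are thus those of $W$, with Hessian $\lambda\varphi'(W)\nabla^2W$. By (W3), they are finitely many, nondegenerate, and not local minimizers.

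The values $-h_i\psi_\infty$ are negative and increase with the rank. The lowest is separated from the others by more than $\psi_\infty\geq r^2/8$.

\textit{Step 4: two facts about the flow.}
\begin{enumerate}
\item[(F1)] Near each level $u\in\{2,3,4,5\}$ we have $\partial_uU=0$, so $\dot u=-u<0$. These levels can only be crossed downwards.
\item[(F2)] The set $\{u\leq2,\ \|z-z_j\|\leq2r\}$ is forward invariant. Indeed, (F1) applies at $u=2$, and for $u\leq2$ the restriction of $f(\cdot,t)$ to $\BB(z_j,4r)$ is a nondecreasing function of $\|z-z_j\|$. The only critical point in this compact set is $(z_j,0)$, which therefore attracts all of it.
\end{enumerate}
The set in (F2) contains the ball of radius $\tau$ around $(z_j,0)$. This completes the proof of (i).

\textit{Step 5: proof of (ii).} On $\{z\in D_i,\ \|z-z_i\|\leq2,\ u\geq5\}$ we have $\nabla f=(z-z_i,t)$. Since $D_i$ is convex and contains $z_i$, the trajectory moves along the segment towards $(z_i,0)$ until $u=5$. At that moment $\|z-z_i\|\leq2\cdot5r/40=r/4$, and
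\[
f\leq\frac{r^2}{32}+\frac{25\tau^2}2\leq\frac{r^2}{16}.
\]
At any point with $2\leq u\leq5$ and $\|z-z_i(u)\|=r/2$, we have $f\geq U=r^2/8$. Since $f$ decreases along the flow, the trajectory satisfies $\|z-z_i(u)\|<r/2$ as long as $u\geq2$. It converges to a critical point, so by Step 2 it reaches $u=2$. There $\|z-z_{\pi(i)}\|<r/2$, and (F2) gives the claim.

\textit{Step 6: proof of (iii).} By (F1), a trajectory visits the four layers below in order, possibly starting in a later one, and never returns to a layer. In each layer we find a known function that agrees with $f$ near that part of the trajectory. This determines both the trajectory and the derivatives of $f$ along it.

\begin{itemize}
\item \textit{Layer $u\geq4$.} Here $f$ does not depend on $\rho$.

\item \textit{Layer $3\leq u\leq4$.} Well $i$ is supported in the cylinder $\|b-b_i\|\leq r$. Where $r<\|b-b_i\|<2r$, all wells and $\zeta(\|b\|)$ vanish, so $\dot b=0$. Hence $\|b-b_i\|-3r/2$ keeps its sign throughout the layer, for every $i$. Suppose that $\|b-b_i\|\leq3r/2$ at the first point of the trajectory in this layer. Such an $i$ is unique. We query it and learn $\pi(i)$. Near this part of the trajectory,
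\[
f=\psi_\infty-\omega(z-z_i(u))+Z+\tfrac12\|t\|^2,
\]
which is now known. If there is no such $i$, the same formula holds without the well, and no query is needed.

\item \textit{Layer $2\leq u\leq3$.} The same argument applies to the cylinders $\|a-a_j\|\leq r$. Cylinder $j$ contains only the well of index $\pi^{-1}(j)$, which one query at $j$ determines.

\item \textit{Layer $u\leq2$.} Here $f$ depends on $\rho$ only where $\|z-z_j\|\leq r$ for some $j$, and there only through $h_j$. Follow the known flow until $\|z-z_j\|\leq2r$ for some $j$, if this ever happens. Then query $j$ and learn $h_j$. By (F2), the trajectory stays in that set.
\end{itemize}
At most three queries have been made.
\end{proof}

\subsection{Proofs for the lower bounds}
\paragraph{Proof of Theorems \ref{th:lower} and \ref{th:free}.}
\begin{proof}
Consider the family of Proposition~\ref{prop:family} with $\rho$ uniform. By (iii), an algorithm making $Q$ strong calls in $K$ rounds can be simulated with $3Q$ list queries in $3K$ rounds. An output within distance $r$ of $x_\ast$ identifies the label of rank $0$. If $m\geq18Q$, Lemma~\ref{lm:list} bounds the probability of this event by
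\begin{equation}\label{eq:56}
\frac{(3Q+1)(6K+1)}{m-9Q}\leq\frac{56\,QK}{m}.
\end{equation}
If $m<18Q$, the bound $56QK/m$ is trivial. Since it holds on average over $\rho$, it holds for some $\rho$.

It remains to choose the parameters and check Assumption~\ref{ass:funnel}; Assumption~\ref{ass:basic} follows from (i) and App.~\ref{app:ass}. A hop from $(z_i,0)$ is $(z_i+G/\sqrt d,\,G'/\sqrt d)$, with $G$ and $G'$ standard normal in $\RR^n$ and $\RR^{d-n}$. If $\rho(i)\geq1$, then $(z_{\pi(i)},0)$ is strictly better than $(z_i,0)$. By (ii), the hop improves with probability at least
\begin{equation}\label{eq:hop}
\PP\big(z_i+G/\sqrt d\in D_i\big)-\PP\big(\|G\|>2\sqrt d\big)-\PP\big(\|G'\|<40\tau\sqrt d/r\big).
\end{equation}
The middle probability is at most $e^{-d/2}$, by Gaussian concentration.

For Theorem~\ref{th:lower}, use Lemma~\ref{lm:code}(a), with $\theta=1/d$ and $\tau=r/(40d)$. Then $G'$ is scalar, and the last probability in \eqref{eq:hop} is at most $1/\sqrt d$. So \eqref{eq:hop} is at least $p$ for $d$ large. Moreover, $L=O(d^2)$ and $m\geq cM_d$, and \eqref{eq:56} gives the theorem.

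For Theorem~\ref{th:free}, use Lemma~\ref{lm:code}(b), with $\theta=\beta$ and $\tau=r\sqrt\beta/80$. Now $L$ does not depend on $d$. The last probability in \eqref{eq:hop} is $\PP(\|G'\|<\sqrt{\beta d}/2)$, which is exponentially small because $G'$ has dimension $\lceil\beta d\rceil$. So \eqref{eq:hop} is at least $1-e^{-cd}$ after decreasing $c$, and \eqref{eq:56} gives the theorem.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:sharp}.}
\begin{proof}
An algorithm making $Q$ calls has at most $Q$ nonempty rounds. Theorem~\ref{th:lower} therefore gives $Q\min\{K,Q\}\geq2M_d/(3c_0)$. Conversely, run Algorithm~\ref{alg:main} with $K_1=\min\{K,\lceil\sqrt{M_d}\rceil\}$ rounds and $N=\lceil3c_1M_d/K_1\rceil$. It makes $N+K_1-1$ weak calls and, by Theorem~\ref{th:upper}, fails with probability at most $1/3$.
\end{proof}

\subsection{Proofs for proximal basin hopping}
\paragraph{Proof of Theorem \ref{th:pbh}.}
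\begin{proof}
Constants in this proof may also depend on $\eta_1,\eta_2,C$ and $q$. We may assume $N_0\leq M_d$, since the claim is otherwise trivial.

Every candidate produced by PBH is a critical point, and it is accepted only if its value is at most $f(x_0)<0$. By Proposition~\ref{prop:family}(i), all iterates are therefore local minimizers. If all samples of iteration $k$ lie within $\tau=r/(40d)$ of $x_k$, then $T_f$ sends each of them to $x_k$, and $x_{k+1}=x_k$.

Let $\bar\eta=\eta_1/\eta_2<1$, so that $\delta_k\gamma_k\leq d^q\bar\eta^k$. There is an integer $1\leq k_0=O(\log d)$ such that $\tau^2/(4d^q\bar\eta^k)\geq d^2\bar\eta^{-k/2}$ for all $k\geq k_0$. A standard normal $G\in\RR^d$ satisfies $\PP(\|G\|^2>w)\leq2^{d/2}e^{-w/4}$. Hence the probability that the iterate moves at some step $k\geq k_0$ is at most
\[
\sum_{k\geq k_0}M_d\,C^k\,2^{d/2}\exp\big(-d^2\bar\eta^{-k/2}\big)\leq e^{-d^2+O(d)}\leq\frac1{M_d}
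\]
for $d$ large. This holds for every $f\in\mathcal F_d$.

Computing $x_{k_0}$ takes at most $2k_0+1$ rounds and $1+k_0(C^{k_0}N_0+1)\leq d^{O(1)}N_0$ calls. By Theorem~\ref{th:lower}, some $f\in\mathcal F_d$ has $\PP(x_{k_0}=x_\ast)\leq d^{O(1)}N_0/M_d$. Convergence to $x_\ast$ requires either $x_{k_0}=x_\ast$ or a later move. Adding the two bounds proves the theorem.
\end{proof}

\end{document}
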